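# Benign Landscapes on Both Sides of Interpolation in Gaussian-Equivalent Quadratic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling laws for width-constrained quadratic networks describe the global minimizer of a non-convex loss. We ask at which widths this minimizer is the only local minimum. We work in the Gaussian-equivalent model from which the scaling laws are derived. The dimension $d$, width $p\ll d$ and sample size $n\gg d$ are polynomially related, weight decay is weak, and the target spectrum decays at least like $i^{-\gamma}$, with $\gamma>1/2$. The noise level is drawn from any fixed positive interval.

We prove that, with high probability, the loss has one second-order critical point up to rotation as soon as $p\gg n^{3/4}d^{-1/2}$. This is polynomially below the classical width $\sqrt{2n}$ and below the predicted rank $n^{3/5}d^{-1/5}$ of the full-width solution. Uniqueness also holds before interpolation, when $n\gg p^{2/3}d^{4/3}$ and $p^{6\gamma-2}\gg d$. For pure-noise labels both boundaries are sharp in expectation: throughout $p^{4/3}d^{2/3}\ll n\ll p^{2/3}d^{4/3}$, away from the line $n\asymp pd$, the mean number of local minima is at least stretched-exponential.

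## 1 Introduction

Girardin et al. (2026) predict how the test error of a two-layer quadratic network depends on its width and on the number of samples. Their predictions concern global minimizers, while their experiments use local optimization. They leave the agreement between the two as an open problem.

They also distinguish three widths at which a network may be called over-parametrized. Take $d\ll n\ll d^2$ and weak weight decay. At $p\asymp n/d$ the network starts to fit the training set. By $p\asymp n^{3/5}d^{-1/5}$ the rank constraint is predicted to become inactive. At $p\ge d$ the loss has no spurious local minima.

The third width is only a sufficient condition. We ask where the landscape actually becomes benign. One might expect this to happen at one of the first two widths. We find a new scale, $p\asymp n^{3/4}d^{-1/2}$, strictly between them. It has a mirror image on the other side of the interpolation line.

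**Model setting.** We study
$$
\mathcal L(W)=\sum_{\mu=1}^n\big(y_\mu-\operatorname{Tr}[SG_\mu]\big)^2+\lambda\|W\|_F^2,\qquad S=\frac{W^\top W}{\sqrt{pd}},\quad W\in\mathbb R^{p\times d},
$$
with $y_\mu=\operatorname{Tr}[S_\star G_\mu]+\sqrt\Delta\,\xi_\mu$. The $G_\mu\sim\mathrm{GOE}(d)$ and $\xi_\mu\sim\mathcal N(0,1)$ are independent. The network itself has $G_\mu=(x_\mu x_\mu^\top-\mathrm{Id})/\sqrt d$. Replacing these by GOE matrices is the first step in the derivation of Girardin et al., and is the model of Martin et al. (2026). All our results concern this Gaussian model.

The target $S_\star\succeq0$ is deterministic, and its $i$-th eigenvalue is at most $C\sqrt d\,i^{-\gamma}$ for some $\gamma>1/2$. This includes power-law targets. It also includes $S_\star=0$, for which $\gamma$ is arbitrary. With $\tilde\lambda=\lambda\sqrt{p/d}$, we let $d\to\infty$ and
$$
p=\Theta(d^\rho),\quad n=\Theta(d^\alpha),\quad\tilde\lambda=\Theta(d^\ell),\qquad 0<\rho<1,\quad\alpha>1,\quad\ell<\alpha/2-1. \tag{1}
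$$
The last condition defines the under-regularized regime.

A second-order critical point has zero gradient and positive semidefinite Hessian. Let $\mathcal N$ be the number of distinct matrices $S$ arising from such points. A global minimizer exists, so $\mathcal N\ge1$.

**Summary of main results.**

- For a noise level drawn from an interval, $\mathcal N=1$ with high probability when $|\alpha-1-\rho|>(1-\rho)/3$. Before interpolation we also require $\rho>1/(6\gamma-2)$. See Result 1.
- For $S_\star=0$ and $0<|\alpha-1-\rho|<(1-\rho)/3$, the mean number of local minima exceeds $\exp(d^c)$. See Result 2.
- Under the conditions of Result 1, gradient flow finds the global minimizer. For $\gamma\ge1$, this includes a range of interpolating widths at which the convex relaxation is provably not tight. See Result 3.

**Further related works.** Two kinds of benign-landscape theorems are closest to ours. Dimension counting gives the sufficient width $\sqrt{2n}$ (Boumal et al., 2016; Du and Lee, 2018). This is essentially optimal for worst-case semidefinite programs (Waldspurger and Waters, 2020). Restricted isometry and related conditions handle low-rank recovery (Bhojanapalli et al., 2016; McRae, 2024, 2026; McRae and Zhang, 2026). With noise, these results typically bound the error of local minima, or prove optimality when the width reaches the rank of the convex solution. McRae (2024) raises the case of widths too large for restricted isometry and too small for the general guarantees. Our wide regime lies in that range and does not need a tight relaxation.

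The Kac–Rice method has been applied to spherical spin glasses (Auffinger and Ben Arous, 2013) and to empirical risks (Maillard et al., 2020, 2026; Asgari et al., 2025), mostly to find exponential growth rates. We need the count to within a factor $1+o(1)$, at growing rank. The idea that edge eigenvalue spacings determine when a landscape becomes trivial is due to Fyodorov and Le Doussal (2014). Our change of variables is modeled on the denoising picture of Erba et al. (2025) and Girardin et al. (2026).

**Notations.** A $\mathrm{GOE}(d)$ matrix has off-diagonal variance $1/d$ and diagonal variance $2/d$. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. The relation $a\ll b$ means $a\le d^{-c}b$ for some $c>0$. The symbols $\lesssim$ and $\asymp$ hide constants. We set $g_j=d^{-1/6}j^{-1/3}$.

## 2 Width-wise and sample-wise landscape transitions

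**Result 1 (Unique local minimum).** *Assume (1) and one of the following:*

- *(W) $\ \alpha<(2+4\rho)/3$;*
- *(N) $\ \alpha>(4+2\rho)/3$ and $\rho>1/(6\gamma-2)$.*

*Fix $0<\sigma_1<\sigma_2$, and let $\sqrt\Delta$ be uniform on $[\sigma_1,\sigma_2]$, independently of $(G_\mu,\xi_\mu)$. Then $\mathbb P(\mathcal N=1)\to1$.*

The labels stand for wide and narrow. By Markov's inequality, the conclusion also holds at fixed $\Delta$ for all but a vanishing fraction of the noise levels in the interval. The proof is in Appendix B.

**Result 2 (Many local minima on average).** *Assume (1), let $S_\star=0$, and fix $\Delta>0$. Suppose $(2+4\rho)/3<\alpha<(4+2\rho)/3$ and $\alpha\ne1+\rho$. Then, for some $c>0$ and large $d$, the mean number of local minima, counted up to rotation, is at least*
$$
\exp\left(c\,\min\left\{\frac{n^3}{(pd)^2},\ \frac{(pd)^4}{n^3}\right\}\right).
$$

The exponent is of order $p^2$ on both boundaries and is larger between them. The proof is in Appendix C.

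**Origin of the boundaries.** The following picture motivates the proofs. A critical point corresponds to keeping $p$ eigenvalues of a noisy copy of the target and subtracting a threshold from them. Normalize the noise to have spectral edge $\sqrt{2d}$, so that its spacing near the $p$-th eigenvalue is $g_p$. Let $T$ be the height of the last retained eigenvalues above the threshold.

Rotating the last retained eigenvector into the first discarded one has relative curvature $g_p/T$. Sampling perturbs each Hessian entry by about $n^{-1/2}$. Uniqueness should therefore hold when
$$
T/\sqrt n\ll g_p. \tag{2}
$$
Before interpolation $T\asymp\sqrt d+\sqrt n\,p^{-\gamma}$, which gives (N). After interpolation the threshold moves to the edge and $T\lesssim n/(p\sqrt d)$, which gives (W).

Girardin et al. estimate that their replicon condition needs $n$ larger than $d^2\log d$ whenever the cutoff lies in the bulk. Condition (2) is weaker because it uses the spacing at the cutoff, which is near the edge.

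In their phase diagram, Result 1 reads as follows.

- **Low width**, $\rho<(\alpha-1)/(2\gamma)$. The landscape is benign whenever $\rho>1/(6\gamma-2)$.
- **Overfitting before interpolation**, $(\alpha-1)/(2\gamma)<\rho<\alpha-1$. It is benign for $\rho<(3\alpha-4)/2$, since the second condition in (N) is then automatic. For $\alpha\ge2$ this is the whole phase.
- **Decay after interpolation and the plateau**, $\rho>\alpha-1$. It is benign for $\rho>(3\alpha-2)/4$.

## 3 Consequences for training and over-parametrization

**Result 3 (Global convergence without a tight relaxation).** *In the setting of Result 1, the following hold with probability tending to one.*

*(a) Gradient flow on $\mathcal L$ converges to a global minimizer from almost every initialization.*

*(b) Suppose also that $\gamma\ge1$ and $(3\alpha-2)/4<\rho<(3\alpha-1)/5$. Then the minimizer $\hat S$ has rank $p$ and does not minimize the objective over all $S\succeq0$. Its mean squared training residual and its excess test error $|\hat S-S_\star|^2/d$ are both $o(1)$.*

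For example, take $n=d^{3/2}$. The parameter count reaches $n$ at width $d^{1/2}$. Result 1 applies beyond $d^{5/8}$. For $\gamma\ge1$, the rank constraint remains active from there up to $d^{7/10}$. Dimension counting applies only beyond $d^{3/4}$.

## 4 Discussion and limitations

For pure-noise labels, Results 1 and 2 give matching boundaries, symmetric about the interpolation line. Result 1 shows that the wide benign region persists for every target in our class.

The main limitation is the Gaussian sensing model. We prove nothing for rank-one sensing matrices. The average over the noise level is a device of the proof, which we have not removed.

The converse is weaker than the uniqueness theorem. It concerns only $S_\star=0$, and a large mean does not imply that a typical sample has spurious minima. For a nonzero target we also leave open the narrow widths $\rho\le1/(6\gamma-2)$. There one would need to use gaps between target eigenvalues, which our hypothesis does not control. Finally, Result 3 gives no convergence rate.

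## Appendix A. A counting formula and two estimates

### A.1 The counting formula

Put $\theta=\sqrt{2/d}\,S$ and $\sigma=\sqrt\Delta$. Then $\mathcal L/2$ equals
$$
F(\theta)=\tfrac12|A\theta-y|^2+\lambda_0\operatorname{Tr}\theta,\qquad y=A\theta_\star+\sigma\xi,\qquad\lambda_0=d^{3/2}\tilde\lambda/\sqrt8\ll\sqrt{nd}.
$$
The rows of $A$ are standard Gaussian vectors in the Euclidean space of symmetric matrices. Throughout, $Z$ is another such Gaussian. Its spectral edge is $E=\sqrt{2d}$. For $\theta\succeq0$ of rank $q$, with range projector $\Pi$, write
$$
V=\theta-\theta_\star,\quad\tau^2=\sigma^2+|V|^2,\quad\beta=|A\theta-y|,\quad\Lambda=\nabla F(\theta),\quad b=\lambda_0/\beta.
$$

At a second-order critical point, $\Lambda\theta=0$. This forces $\beta>0$ almost surely.

- If $q<p$, perturbing $W$ by $cv^\top$ with $c^\top W=0$ gives $\Lambda\succeq0$. So $\theta$ minimizes $F$ on the whole positive semidefinite cone.
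- If $q=p$, the map $W\mapsto\theta$ is a submersion onto the rank-$p$ stratum.

In both cases $\theta$ is critical on its stratum, with Hessian $H\succeq0$. On the tangent space $\mathcal T$,
$$
H=P_{\mathcal T}A^\top AP_{\mathcal T}+B.
$$
Here $B$ has $q(q+1)/2$ zero eigenvalues, on the matrices supported in the range of $\theta$. Its other eigenvalues are $\Lambda_j/\theta_i$, where $\theta_i$ are the positive eigenvalues of $\theta$ and $\Lambda_j$ are those of $\Lambda$ on $\ker\theta$. To see this, parametrize the stratum by requiring the Schur complement to vanish. We call the eigendirections of $B$ *modes*.

A *configuration* is a triple $(\theta,\Lambda,\beta)$ with $q\le p$, $\Lambda\theta=0$, $\beta>0$, and $\Lambda\succeq0$ if $q<p$. Let $\det_+H=\det H\cdot\mathbf 1_{H\succ0}$, which is increasing in $H$. Let $\Gamma$ be a standard Gaussian matrix with $n-1$ rows, acting on $\mathcal T$, and put $V_{\mathcal T}=P_{\mathcal T}V$. Define
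$$
\mathcal D=\mathbb E\,{\det}_+\!\big(B+b^2\,\Pi\otimes\Pi+\Omega^{1/2}\Gamma^\top\Gamma\,\Omega^{1/2}\big),\qquad\Omega=\mathrm{Id}-\frac{V_{\mathcal T}\otimes V_{\mathcal T}}{\tau^2},
$$
$$
\Phi(s)=(n-1)!\,e^ss^{1-n}\,(1+b^2q/s)\,|\det(s+B)|.
$$

For fixed $\kappa,\beta>0$, configurations can be parametrized as follows. Put $s=\kappa\beta$, and let $Y=\kappa\theta_\star+Z$ have eigenvalues $\nu_1>\dots>\nu_d$. Choose a set $I$ of $p$ indices with $\nu_i>b$. If fewer than $p$ exist, take all of them. Define $\theta$ and $\Lambda$ by
$$
Y-b\,\mathrm{Id}=\kappa\theta-\Lambda/\beta,
$$
where $\kappa\theta$ is the spectral part indexed by $I$. The eigenvalues of $\mathrm{Id}+B/s$ are then $1$, repeated $q(q+1)/2$ times, and
$$
\frac{\nu_i-\nu_j}{t_i}\quad(i\in I,\ j\notin I),\qquad t_i=\nu_i-b. \tag{3}
$$
Finally, set
$$
x=\kappa\tau/\sqrt n-1,\qquad\omega(x)=(1+x)^{1-n}e^{n(x+x^2/2)},\qquad\zeta=\beta+\langle Z,V\rangle-\kappa\tau^2.
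$$

**Lemma 1.** *Almost surely, all critical points on all strata are nondegenerate. There are constants $a_n\sim\sqrt{2n}$ such that, for all $\sigma,\kappa>0$ and every measurable $f\ge0$ on configurations,*
$$
\mathbb E\sum f=a_n\int_0^\infty\! d\beta\;\mathbb E_Z\sum_I f\;\frac{\omega(x)}{\sigma}\,e^{-\zeta^2/2\sigma^2}\Big(1+\frac{b^2q}s\Big)\frac{\mathcal D}{\Phi(s)}. \tag{4}
$$
*The sum on the left runs over the points counted by $\mathcal N$.*

*Proof.* Let $\bar A=[A,\xi]$, $\bar V=(V,-\sigma)$ and $\bar X=\bar A^\top\bar A\bar V=(\Lambda-\lambda_0\mathrm{Id},X_0)$. Varying $\bar A$ by $(\bar A\bar V)v^\top$ changes $\bar X$ at first order by $(\beta^2+\bar X\bar V^\top)v$. This map is invertible because $\langle\bar X,\bar V\rangle=\beta^2$. Sard's theorem therefore gives nondegeneracy, and the coarea formula gives the Kac–Rice formula on each stratum.

The component of $\bar X$ along $\bar V$ is $\beta^2/\tau$, with $\beta^2/\tau^2\sim\chi_n^2$. Given $\beta$, the orthogonal component is Gaussian with variance $\beta^2$. So $\bar X$ has density
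$$
\frac{\beta^{n-2}\tau^{1-n}}{2^{n/2}\Gamma(n/2)}\,(2\pi\beta^2)^{-D/2}e^{-|\bar X|^2/2\beta^2},\qquad D=\frac{d(d+1)}2.
$$
Given $\bar X$, the matrix $\bar A^\top\bar A$ equals $\bar X\bar X^\top/\beta^2$ plus a Wishart matrix with $n-1$ samples on $\bar V^\perp$. At a critical point the tangential part of $\bar X$ is $-\lambda_0\Pi$. The conditional mean of $\det_+H$ is thus $\mathcal D$.

Replace $X_0$ by $\beta$, with $|dX_0|=2\beta\,d\beta/\sigma$. Then replace $(\theta,\Lambda)$ by $Z$. Differentiating $\Lambda\theta=0$ gives $dZ=\beta^{-D}|\det(s+B)|\,d\theta\,d\Lambda$. Lastly, $\kappa\bar V-\bar X/\beta=(Z,\zeta/\sigma)$, so
$$
|\bar X|^2/\beta^2=|Z|^2+\zeta^2/\sigma^2-\kappa^2\tau^2+2s.
$$
Collecting factors gives (4) with $a_n=(n-1)!\,2^{1-n/2}n^{(1-n)/2}e^{n/2}/\Gamma(n/2)$. Stirling's formula gives $a_n\sim\sqrt{2n}$. ∎

### A.2 The determinant

Write $n'=n-1$. Let $\mathsf C$ be symmetric with $s+\mathsf C\succ0$, and let $u_k$ be the eigenvalues of $s(s+\mathsf C)^{-1}$. Put $\Phi^\circ=n'!\,e^ss^{-n'}\det(s+\mathsf C)$. For a set $J$ of indices, define
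$$
P_J=\frac1{2\pi}\int_{-\pi}^{\pi}z^{|J|-n'}e^{s(z-1)}\prod_{k\notin J}\big(1+u_k(z-1)\big)\,d\varphi,\qquad z=e^{i\varphi}.
$$
We claim that
$$
\mathbb E\det(\mathsf C+\Gamma^\top\Gamma)=\Phi^\circ P_\emptyset,\qquad
\mathbb E\det(\mathsf C+\Gamma^\top\Gamma)^2=(\Phi^\circ)^2\sum_{|J|\le n'}\frac{|J|+1}{\binom{n'}{|J|}}\,P_J^2\prod_{k\in J}u_k^2. \tag{5}
$$

Take $\mathsf C=\operatorname{diag}(c_k)$. The determinant is $\sum_UD_U\prod_{k\notin U}c_k$, where $D_U$ is the Gram determinant of the columns in $U$. By Gram–Schmidt, $\mathbb ED_U=n'!/(n'-|U|)!$. If $|U\cap U'|=m$, orthogonalizing the common columns first gives
$$
\frac{\mathbb ED_UD_{U'}}{\mathbb ED_U\,\mathbb ED_{U'}}=\frac{(n'+1)(n'+2)}{(n'+1-m)(n'+2-m)}=\sum_j\binom mj\frac{j+1}{\binom{n'}j}.
$$
For the last equality, expand $t^{-m}=(1+\frac{1-t}t)^m$ in $\int_0^1(1-t)t^{n'-m}dt$. Cauchy's formula gives $\sum_{U\supset J}\mathbb ED_U\prod_{k\notin U}c_k=\Phi^\circ P_J\prod_{k\in J}u_k$, and (5) follows.

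Let $v=s+\sum u_k(1-u_k)$. Since $|1+u(z-1)|^2=1-2u(1-u)(1-\cos\varphi)$, the integrand of $P_J$ has modulus at most
$$
\exp\big(-(v-|J|/4)(1-\cos\varphi)\big). \tag{6}
$$
Suppose $v\asymp n$, $s+\sum u_k=O(n)$ and $\max u_k=o(\sqrt n)$. Expanding to second order at $\varphi\asymp n^{-1/2}$, with (6) as dominating function, gives
$$
P_\emptyset=(2\pi v)^{-1/2}\big(e^{-(s+\sum u_k-n)^2/2v}+o(1)\big). \tag{7}
$$

Now take a configuration, $s>0$ and a level $\eta\in(0,1]$. Let $h_k$ be the eigenvalues of $\mathrm{Id}+B/s$, and set
$$
\mu_\eta=s+\sum_k\frac1{\max(h_k,\eta)},\qquad Q_\eta=\sum_k\frac1{\max(h_k,\eta)^2}.
$$
Let $\Phi_\eta(s)$ be $\Phi(s)$ with each $|h_k|$ replaced by $\max(h_k,\eta)$.

**Lemma 2.** *(i) Always, $\mathcal D\le C\,\Phi_1(s)\exp\big(-c(\mu_1-n)^2/(\mu_1+n)\big)$.*

*(ii) If $\mu_\eta=n+o(n)$ and $Q_\eta=o(n)$, then $\mathcal D\le\Phi_\eta(s)(2\pi n)^{-1/2}\big(e^{-(\mu_\eta-n)^2/2n}+o(1)\big)$.*

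*Proof.* Raise $B$ to $B^+$ by replacing each $h_k$ with $\max(h_k,\eta)$. Put
$$
\mathsf C=\Omega^{-1/2}\big(B^++b^2\,\Pi\otimes\Pi+s(\mathrm{Id}-\Omega)\big)\Omega^{-1/2}.
$$
Monotonicity gives $\mathcal D\le\det\Omega\cdot\mathbb E|\det(\mathsf C+\Gamma^\top\Gamma)|$. Since $B^+\Pi=0$, we have $\det\Omega\cdot\Phi^\circ=\Phi_\eta(s)$. The $u_k$ are the eigenvalues of $s\,\Omega^{1/2}(s+B^++b^2\Pi\otimes\Pi)^{-1}\Omega^{1/2}$. Hence $\sum u_k^2\le Q_\eta$, and $s+\sum u_k$ differs from $\mu_\eta$ by at most $1+\max_k1/\max(h_k,\eta)$.

In (i), all $u_k\le1$. Then $P_\emptyset$ is the probability that a Poisson$(s)$ variable plus independent Bernoulli$(u_k)$ variables equals $n'$, and Bernstein's inequality applies.

In (ii), $v=n+o(n)$, so (6) gives $|P_J|\lesssim n^{-1/2}$ for all $|J|\le n'$. By (5), the variance of the determinant is at most
$$
\frac{C(\Phi^\circ)^2}{n}\sum_{j\ge1}(j+1)(eQ_\eta/n')^j=o\big((\Phi^\circ)^2/n\big).
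$$
Combine this with (7). ∎

### A.3 Eigenvalue gaps

We use five known facts.

1. For deterministic symmetric $Y_0$, the spectra of $Y_0+Z$ and $Z$ can be coupled so that each gap of the first is at least the corresponding gap of the second (Mangoubi and Vishnoi, 2025, Lemma 4.2).
2. For small $\varepsilon>0$, the $i$-th gap of $Z$ is below $d^{-\varepsilon}g_i$ with probability at most $d^{-c(\varepsilon)}$, uniformly in $i$ (Benigni and Lopatto, 2022, Proposition 5.7).
3. The spectrum of $Z$ has the law of that of a tridiagonal matrix with independent entries, $\mathcal N(0,1)$ on the diagonal and $\chi_{d-a}/\sqrt2$ at position $(a,a+1)$ (Dumitriu and Edelman, 2002).
4. Superpose independent such spectra in dimensions $d$ and $d+1$. The even-numbered points form the $d$-point GUE with weight $e^{-x^2}$ (Forrester and Rains, 2001).
5. Let $\bar\nu_j$ be the semicircle quantiles on $[-E,E]$. For every $\varepsilon>0$, outside an event of superpolynomially small probability, $|\nu_j(Z)-\bar\nu_j|\le d^\varepsilon g_{\min(j,d+1-j)}$ for all $j$ (rigidity; Erdős et al., 2012).

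Rigidity, the Hoffman–Wielandt inequality and Gaussian concentration give
$$
\mathbb P\Big(\sum_j(\nu_j(Z)-\bar\nu_j)^2>t\Big)\le e^{-ct}\qquad(t\ge d). \tag{8}
$$

**Lemma 3.** *For small $\varepsilon>0$ there is $c>0$ such that, for large $d$, every $Y_0$ and all $i<j$, the eigenvalues of $Y_0+Z$ satisfy*
$$
\mathbb P\big(\nu_i-\nu_j\le d^{-\varepsilon}(j-i)g_j\big)\le d^{-c(j-i)^2}.
$$

*Proof.* By Facts 1 and 2, we may assume that $Y_0=0$ and that $k=j-i$ exceeds a large constant. Put $M=jd^\varepsilon$ and $u=(M/d)^{2/3}$, so that $du=g_M^{-2}$.

Suppose first that $M<d/100$. Among the first $ud$ sites of the tridiagonal model, take $2j$ non-adjacent blocks of length $m\asymp ud/j\ge u^{-1/2}$. Place a normalized sine arch on each. Their Rayleigh quotients are independent, with mean at least $E(1-Cu)$ and subgaussian variance $O(1/m)$. Each falls below $E(1-2Cu)$ with probability at most $e^{-cM^2/j}$. By the min-max principle, $\nu_j\ge E(1-2Cu)$ except with probability $e^{-cM^2}$. We also discard the event $\|Z\|>d^2$. Both probabilities are below $d^{-k^2}$.

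Let $R=kg_M$. It remains to bound the probability of $k+1$ eigenvalues in one of $O(d^4)$ fixed intervals $J$ of length $2d^{-2\varepsilon/3}R$. On the disc of radius $R$ about the center of $J$, we have $2d-(\operatorname{Re}z)^2\lesssim g_M^{-2}$. This is automatic when $M\ge d/100$.

Let $\Psi=(\psi_0,\dots,\psi_{d-1})$ be the Hermite functions. For $0<t\le1/2$, Mehler's formula with parameter $(1-t)/(1+t)$ gives
$$
|\Psi(z)|^2\le Ct^{-1/2}\exp\big(t(2d-(\operatorname{Re}z)^2)+dt^3+(\operatorname{Im}z)^2/t\big).
$$
Taking $t=kg_M^2/2$ yields $|\Psi|^2\le de^{Ck}$ on the disc.

By Fact 4, our event forces $k'=\lceil k/2\rceil$ GUE points into $J$. The $k'$-point correlation function is the Gram determinant of $\Psi(x_1),\dots,\Psi(x_{k'})$. Pass to divided differences, bound them by Cauchy's estimate, and apply Hadamard's inequality. The probability is then at most
$$
(|J|\,de^{Ck})^{k'}\,(2|J|/R)^{k'(k'-1)}\le d^{-c'k^2}.
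$$
The union over intervals is absorbed because $k$ is large. ∎

## Appendix B. Proofs of Results 1 and 3

### B.1 Setup

Let $T=n/(p\sqrt d)$ under (W), and $T=\sqrt d+\sqrt n\,p^{-\gamma}$ under (N). The hypotheses give $\varepsilon>0$ with
$$
T/\sqrt n\le d^{-4\varepsilon}g_p. \tag{9}
$$
Choose a large integer $N_0$, and then a sufficiently small $\varepsilon'>0$. Put $L=d^{\varepsilon'}$ and $\delta=L^{-1/20}$.

At a critical point, $\langle\Lambda,\theta\rangle=0$ gives $\beta^2+2\lambda_0\operatorname{Tr}\theta\le|y|^2$. Also $\beta\ge\lambda_0/\|A\|$ unless $\theta=0$. With high probability, therefore, all critical points satisfy $d^{-C}\le\beta\le d^C$ and $\tau\le d^C$. We count only such configurations.

A class of configurations is *negligible* if its expected count tends to zero. Since $\mathcal N\ge1$, it suffices to bound the total expected count by $1+o(1)$.

Unless stated otherwise, $h_k$, $\mu_\eta$ and $Q_\eta$ are evaluated at $s_0=\sqrt n\,\beta/\tau$. At $s=s_0(1+x)$, the eigenvalues (3) equal $(h_k+x)/(1+x)$. Define
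$$
N(\eta)=\#\{k:h_k<\eta\},\qquad\eta_*=\max\{\eta\in(0,1]:N(\eta)\ge\eta^2n/L\},\qquad N=N(\eta_*).
$$
If the set is empty, put $\eta_*=N=0$. In that case every $h_k\ge\sqrt{L/n}$. Otherwise $\eta_*\ge\sqrt{L/n}$, and we call the $N$ modes below $\eta_*$ *soft*.

We use the freedom to choose $\kappa$ in (4). Take a level $\eta$, which may depend on the configuration, and put $r=\eta/L$. Let $\bar\Phi$ be the average of $\Phi(s_0(1+x))$ over $|x|\le r$. Insert the probability density $\mathbf 1_{|x|\le r}\Phi(s)/(2r\bar\Phi)$ in (4) and integrate, using $dx=\tau\,d\kappa/\sqrt n$. Up to a factor $1+o(1)$, the expected count of a class $\mathcal C$ is
$$
\mathbb E_\sigma\iint d\kappa\,d\beta\;\mathbb E_Z\sum_I\mathbf 1_{\mathcal C}\;\frac{\tau\,\mathbf 1_{|x|\le r}}{2r\sqrt n}\;\frac{e^{-\zeta^2/2\sigma^2}}{\sigma\sqrt\pi}\Big(1+\frac{b^2q}s\Big)\,w,\qquad w=\frac{\sqrt{2\pi n}\,\omega(x)\,\mathcal D}{\bar\Phi}. \tag{10}
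$$
Here $\kappa\lesssim\sqrt n$. Apart from $w$, the integrand and the ranges of integration are bounded by $d^C$, with $C$ independent of $N_0$ and $\varepsilon'$.

The average of $\log|h+x|$ is at least $\log\max(|h|,r)-C\min(1,r^2/h^2)$. The other factors of $\Phi$ are log-convex in $s$, and $\omega(x)\le Ce^{Cnx^2}$. Jensen's inequality therefore gives
$$
w\le C\sqrt n\;\frac{\mathcal D}{\Phi_\eta(s_0)}\;(CL)^{N(\eta)}\,e^{Cr^2(n+Q_\eta)}\prod_{h_k<-\eta}\frac\eta{|h_k|}. \tag{11}
$$

### B.2 Coarse localization

In this subsection we use (11) with $\eta=1$, together with Lemma 2(i). If $N(1)>n$ then $\mathcal D=0$, since a perturbation of rank $n$ cannot remove more than $n$ negative eigenvalues. If $\mu_1>Ln$ then $w\le e^{-cLn}$. There are at most $e^{O(p\log d)}$ sets $I$, so we may assume $\mu_1\le Ln$ from now on.

Consider configurations with $\eta_*<1$. They have $N(1)<n/L$, so
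$$
w\le\exp\big(Cn\log L/L-c(\mu_1-n)^2/(\mu_1+n)\big).
$$
We may thus assume $|\mu_1-n|\le\delta n$. We may also discard any event for $Z$, depending on $\kappa$ only, of probability at most $e^{-c\delta^{19}n}$.

We next show that configurations with $Q_1>C\delta n$ are negligible. Under (N) there are at most $pd\ll\delta n$ modes, so assume (W).

Put $K=\lceil\delta n/d\rceil$. Then $K\ll p$ and $Kd=o(n)$. Since $\gamma>1/2$, the $K$-th eigenvalue of $\kappa\theta_\star$ is at most $\delta^{10}\sqrt d$. Discard the event in (8) with $t=\delta^{19}n$. Weyl's inequalities and $\theta_\star\succeq0$ then give
$$
|\nu_j-E|\lesssim\delta^9\sqrt d\qquad(2K<j\le\delta^{15}d). \tag{12}
$$
Since $n\ll d^2$, the spectrum of $Y$ also follows the semicircle law on this event.

At most $p+N(1)/p\le p+n/p\ll\delta^{15}d$ eigenvalues exceed $b$. Consequently
$$
b\ge E-C\delta^9\sqrt d,\qquad t_i\lesssim\delta^9\sqrt d\quad(i>2K),\qquad\sum_{i\in I,\ i>2K}t_i\lesssim\frac n{\sqrt d}. \tag{13}
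$$
The last bound holds because, by (3), each such $i$ contributes at least $ct_i\sqrt d$ to $\mu_1$.

*The case $\rho\ge\alpha/2$.* If $q=p$, then (13) puts $p/2$ eigenvalues of index $O(p)$ in $(b,b+CT]$. Under (W), $T\ll pg_p$ when $p^2\gtrsim n$. By Lemma 3 this event has probability at most $d^{-cp^2}$, and it can be discarded.

Section B.3 shows that $\eta_*=1$ is negligible too. So with high probability all second-order critical points have $q<p$ and minimize the convex problem. Its set of minimizers is convex, and countable by Lemma 1. It is therefore a single point, and Result 1 follows in this case.

*The case $\rho<\alpha/2$.* Let $k=\lceil\delta n/p\rceil$, so that $k^2\gg n$. By Lemma 3 we may assume
$$
\nu_i-\nu_j\ge\delta(j-i)g_j\qquad\text{whenever }j-i\ge k. \tag{14}
$$
Fix $i\in I$ with $i>2K$. A mode $(i,j)$ with $1\le h<1/\delta$ has $\nu_j\in(b-2t_i/\delta,b]$. Suppose this interval holds at least $m+1$ eigenvalues, with $k\le m\le\delta^9d$. Applying (14) to the first $m+1$ of them gives $m\lesssim\delta t_i\sqrt d\lesssim\delta^{10}d$. So the interval holds at most $k+1+C\delta t_i\sqrt d$ eigenvalues.

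By (13), there are $O(\delta n)$ such modes in total. The modes with $h<1$, those with $i\le2K$, and the $q(q+1)/2$ zero modes of $B$ also number $O(\delta n)$. The modes with $h\ge1/\delta$ contribute at most $\delta\mu_1$ to $Q_1$. Hence $Q_1\lesssim\delta n$.

Finally, maximality of $\eta_*<1$ gives $\sum_{h_k<1}\max(h_k,\eta_*)^{-2}\lesssim(n/L)\log n$. In both regimes, the remaining configurations with $\eta_*<1$ therefore satisfy
$$
\mu_{\eta_*}=n+o(n),\qquad Q_{\eta_*}=o(n). \tag{15}
$$

### B.3 Soft modes are rare

Suppose $N\ge1$, which forces $q=p$. Use (11) with $\eta=\eta_*$. Lemma 2(i) applies if $\eta_*=1$, and Lemma 2(ii) applies otherwise. In both cases $r^2(n+Q_{\eta_*})\lesssim N$. Thus
$$
w\le\sqrt n\,(CL)^N\prod_{h_k<-\eta_*}\frac{\eta_*}{|h_k|}, \tag{16}
$$
and the factor $\sqrt n$ can be dropped if $\eta_*<1$.

An *inversion* is a pair $j<i$ with $i\in I$ and $j\notin I$. By (3), every inversion is soft. Sets with $m$ inversions correspond injectively to partitions of $m$, so at most $2^N$ sets $I$ occur.

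*Most soft pairs have small $t_i$.* If $(i,j)$ is soft, so is $(i',j)$ for every $i'\in I$ with $i'>i$. Hence three quarters of the soft pairs have $t_i\le t_*$, where $t_*$ is the $\lfloor p/4\rfloor$-th largest $t_i$.

By (8), outside an event of probability $e^{-cL^2pd}$ we have $\nu_{\lfloor p/8\rfloor}(Z)\le L\sqrt d$ and $\nu_{\lfloor d/2\rfloor}(Z)\ge-L\sqrt d$. Under (N), Weyl's inequality then gives $t_*\lesssim LT$. Under (W), we have $b-\nu_j\lesssim L\sqrt d$ for $j\le d/2$, so
$$
Ln\ge\mu_1\gtrsim pd\,\frac{t_*}{t_*+L\sqrt d}.
$$
In both cases $t_*\lesssim L^2T$.

*Few pairs are close.* Let $R=c_1\sqrt N$, and write $M=\max(i,j)$. Call a pair $i\in I$, $j\notin I$ *close* if $|i-j|\le R\max(1,M/p)^{1/3}$.

There are at most $N$ inversions. So at most $\sqrt N$ members of $I$ exceed $p$, and at most $\sqrt N$ non-members lie below $p-\sqrt N$. Also $\sum_{i\in I,\,i>4p}i\le2N$, since $i$ belongs to at least $i-p$ inversions. We count close pairs in three cases.

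- If $M\le8p$, then $|i-j|\le2R$. Either $j\le p-\sqrt N$ or $i>p-\sqrt N-2R$. This gives $O(R\sqrt N+R^2)$ pairs.
- If $M>8p$ and $i\le M/2$, then $M\lesssim R^{3/2}p^{-1/2}$ and $p\lesssim R$. This gives $O(R^2)$ pairs.
- If $M>8p$ and $i>M/2$, then $i$ has $O(R\sqrt{i/p})$ close partners. By Cauchy–Schwarz the total is $O(R\sqrt N)$.

For a small absolute constant $c_1$, at most $N/4$ pairs are close.

*Large $N$.* By Lemma 3, outside an event of probability $d^{2-cN}$, every pair that is not close satisfies $|\nu_i-\nu_j|\ge d^{-\varepsilon}Rg_p$. Combine this with (3), (9), $t_*\lesssim L^2T$ and $\eta_*\le\sqrt{LN/n}$. At least $N/2$ soft modes then have $|h_k|\ge d^\varepsilon\eta_*$. Being soft, they are negative, and each contributes a factor at most $d^{-\varepsilon}$ to (16).

The contribution of a given $N\le pd$ to (10) is therefore at most
$$
d^C(CL)^N\big(d^{-\varepsilon N/2}+d^{-cN}+e^{-cL^2pd}\big).
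$$
The constant $c$ does not depend on $\varepsilon'$. The sum over $N>N_0$ tends to zero. This includes every configuration with $\eta_*=1$.

*Bounded $N$.* If $1\le N\le N_0$, every pair straddles a gap $\nu_j-\nu_{j+1}$ with $|j-p|\le N_0$. With probability $1-O(d^{-c})$, all these gaps exceed $d^{-\varepsilon}g_{2p}$. The same argument then produces one factor $d^{-\varepsilon}$ in (16). So $w$ is bounded by a function of $(\kappa,Z)$ whose mean over $Z$ is
$$
O\big(L^{N_0}(d^{-\varepsilon}+d^{-c})\big)=o(1). \tag{17}
$$
It remains to evaluate the other integrals in (10) without a polynomial loss.

### B.4 The remaining count is at most $1+o(1)$

Let $N\le N_0$. For $N=0$, use (10) with $r=1/n$ and the uniform density in $x$, which replaces $\bar\Phi$ by $\Phi(s)$. In this case $I=\{i\le p:\nu_i>b\}$. By (15) and Lemma 2(ii), applied at $s=\kappa\beta$,
$$
w\le e^{-(\mu-n)^2/2n}+o(1),\qquad\mu=s+\frac{q(q+1)}2+\sum_{i\in I,\,j\notin I}\frac{t_i}{\nu_i-\nu_j}. \tag{18}
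$$
All weights are now polynomially bounded. We may thus assume $\|Z\|\le2\sqrt d$, and also (12)–(14) under (W).

*The range of $\beta$.* We have $\mu_1=n+o(n)$ and $0\le\mu_1-s_0\le qd$. Under (N), this gives $n/2\le s\le2n$, and hence $b=\lambda_0\kappa/s=o(\sqrt d)$. Under (W), the same reasoning and (13) rule out $q\le2K$. Therefore
$$
|b-E|\le C\delta^9\sqrt d,\qquad s+qd\ge n/2.
$$
Fix $(\kappa,Z)$, and fix $I$ as well if $N\ge1$. In either regime these conditions define an interval $\mathcal J$ of values of $\beta$, because $s$ and $q$ increase with $\beta$ while $b$ decreases.

*The error is small.* We have $\kappa V=Z-(Y-\kappa\theta)$. Every discarded eigenvalue is at most $\max(b,\nu_{p-N_0})$. So $\|\kappa V\|\lesssim\sqrt d+\sqrt n\,p^{-\gamma}$, which is $O(\sqrt d)$ under (W).

Take $m=p$ under (N) and $m=2K$ under (W). Splitting off the top $m$ eigenvectors of $\theta$ and of $\theta_\star$ gives
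$$
|\kappa V|^2\lesssim m\|\kappa V\|^2+nm^{1-2\gamma}+\sum_{i>m}(\kappa\theta_i)^2=o(n).
$$
The last sum vanishes under (N), and is $O(\delta^9n)$ under (W) by (13). Since $\kappa^2\tau^2\sim n$, we conclude that
$$
|V|=o(1),\qquad\sqrt n/\kappa=\sigma+o(1). \tag{19}
$$

*Two derivatives.* At fixed $\kappa$, $Z$ and $\tau$,
$$
\partial_\beta\zeta=1+\frac bs\langle Z,\Pi\rangle,\qquad\partial_\beta\mu=\kappa\Big(1+\frac bs\sum_{i\in I,\,j\notin I}\frac1{\nu_i-\nu_j}\Big).
$$
We use the second formula only for $N=0$. Where $q$ increases, $\zeta$ is continuous and $\mu$ jumps up by one. We claim that on $\mathcal J$,
$$
\partial_\beta\zeta\ge(1-o(1))(1+b^2q/s),\qquad\partial_\beta\mu\ge(1-o(1))\,\kappa\,(1+b^2q/s). \tag{20}
$$

Under (N), both $b^2q$ and $b\langle Z,\Pi\rangle$ are $O(pd)=o(s)$, which proves (20).

Under (W), let $\Pi'$ project onto the retained eigenvectors with $i>2K$. The compression $\Pi'\kappa\theta_\star\Pi'=\Pi'(Y-Z)\Pi'$ has norm $O(\sqrt d)$, and its $K$-th eigenvalue is $o(\sqrt d)$. With (12), this gives
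$$
\langle Z,\Pi\rangle=(1+o(1))\,qE+O(K\sqrt d).
$$
For $N=0$ and $i>2K$, the semicircle law and Fatou's lemma give $\sum_{j\notin I}(\nu_i-\nu_j)^{-1}\ge(1-o(1))E$. Since $b\sim E$ and $Kd=o(n)=o(s+b^2q)$, (20) follows.

*Integration.* In (10), change variables from $\sigma$ to $x$, with $d\sigma=\tau\sqrt n\,dx/(\kappa\sigma)$. By (19), the variables $(\kappa,x)$ then carry, up to a factor $1+o(1)$, the measure
$$
\frac{\sqrt n\,d\kappa}{(\sigma_2-\sigma_1)\,\kappa^2}\cdot\frac{dx}{2r},\qquad\frac{\sqrt n}\kappa\in[\sigma_1-o(1),\sigma_2+o(1)],\quad|x|\le r.
$$
Its total mass is $1+o(1)$. Here $r$ is constant for each value of $N$, because $0<\eta_*<1$ implies $\eta_*=\sqrt{LN/n}$.

Fixing $(\kappa,x)$ fixes $\tau$. Since $\sigma\le\tau$ and $\sigma\sim\tau$, the remaining integral is at most
$$
(1+o(1))\int_{\mathcal J}w\,e^{-\zeta^2/2\tau^2}\Big(1+\frac{b^2q}s\Big)\frac{d\beta}{\tau\sqrt\pi}.
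$$
By (20), this is $O(\sup w)$. Together with (17), this shows that $1\le N\le N_0$ is negligible.

For $N=0$, use (18), (20) and the arithmetic-geometric mean inequality. The integral is at most
$$
\frac12\int e^{-\zeta^2/\tau^2}\frac{d\zeta}{\tau\sqrt\pi}+\frac12\int e^{-(\mu-n)^2/n}\frac{d\mu}{\kappa\tau\sqrt\pi}+o(1)=1+o(1).
$$
This proves Result 1. ∎

### B.5 Proof of Result 3

(a) The loss is analytic and coercive, so every trajectory converges to a critical point by Łojasiewicz's theorem. The initial points attracted to critical points with a negative Hessian eigenvalue form a null set. This is the center-stable manifold argument of Lee et al. (2016) and Panageas and Piliouras (2017), applied to the time-one map. When $\mathcal N=1$, all other critical points are global minimizers.

(b) The hypotheses imply (W) and $\rho<\alpha/2$. By Section B.4, $b\sim E$, so $s=\lambda_0\kappa/b=o(n)$. Hence $\beta^2/n=o(1)$. The excess test error is $|V|^2/2=o(1)$.

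It remains to show that configurations with $\Lambda\succeq0$ are negligible. For these, $b\ge\nu_{p+1}\ge\nu_{p+1}(Z)$. Ky Fan's inequality, rigidity and $\gamma\ge1$ give
$$
\sum_{i\in I}t_i\lesssim p^2g_p+\sqrt n\log d\ll n/\sqrt d,
$$
where the last step uses $\rho<(3\alpha-1)/5$. By (14) and $g_j\ge d^{-1/2}$,
$$
\mu_1\lesssim s+p^2+pk+\delta^{-1}\sqrt d\,\log d\sum_{i\in I}t_i=o(n).
$$
This contradicts $\mu_1=n+o(n)$. Thus $\Lambda\not\succeq0$ at the minimizer. It has rank $p$ and does not solve the convex problem. ∎

## Appendix C. Proof of Result 2

Here $Y=Z$. We restrict (4) to spectra whose top $p$ eigenvalues lie slightly beyond the edge, and take $I=\{1,\dots,p\}$. Set $t_0=E$ if $n\gg pd$, and $t_0=n/(pE)$ if $n\ll pd$. Define
$$
a=\frac{p\,t_0^2}{0.9\,n}\asymp\min\Big(\frac n{pd},\frac{pd}n\Big),\qquad\mathcal K=pd\,a^3.
$$
Then $\mathcal K$ has the order of the exponent in Result 2. The hypotheses give $a\ll1$ and $p^2\ll\mathcal K\ll n$.

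**The spectral event.** Require the top $p$ eigenvalues to lie in $[\nu_*,\nu_*+1/d]$, where $\nu_*=E\cosh a$. Require the others to satisfy rigidity in dimension $d-p$, with a small $\varepsilon$.

The joint eigenvalue density is proportional to $e^{-\sum\nu_i^2/2}\prod_{i<j}|\nu_i-\nu_j|$. Its normalizing constant is $(2\pi)^{d/2}\prod_{j\le d}\Gamma(1+j/2)/\Gamma(3/2)$. By Stirling's formula and rigidity, placing $p$ particles at the edge changes the log-probability by $O(p^2\log d+pd^{2\varepsilon})$. This includes their mutual Vandermonde integral. Moving each from $E$ to $\nu_*$ costs
$$
\int_E^{\nu_*}\sqrt{\nu^2-2d}\,d\nu=(2/3+o(1))\,d\,a^3.
$$
The event therefore has probability $\exp(-(2/3+o(1))\mathcal K)$.

On this event, since $p\ll da^3$, the semicircle Stieltjes transform gives, for $i\le p$,
$$
\nu_i-\sum_{j>p}\frac1{\nu_i-\nu_j}\sim Ea,\qquad\sum_{j>p}\frac1{(\nu_i-\nu_j)^2}\sim\frac1a. \tag{21}
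$$

**The scalar parameters.** Let $u_k$ be the eigenvalues of $s(s+B)^{-1}$. Put $\mu=s+\sum u_k$ and $\Xi=\langle Z,\kappa\theta\rangle-\sum u_k$. Fix $Z$ in the event, and let $\kappa\in[\sqrt n/2\sigma,\,2\sqrt n/\sigma]$.

As $\beta$ increases from $\lambda_0/\nu_*$, the quantity $\mu$ increases continuously from $o(n)$ to infinity. So there is a unique $\beta$, continuous in $\kappa$, with $\mu=n$. By (21), $\sum u_k=(1+o(1))E\sum t_i+O(p^2)$.

If $n\gg pd$, this gives $s\sim n$ and $b=o(\sqrt d)$. If $n\ll pd$, it gives $b\sim E$ and $s=o(n)$. In both cases $t_i\sim t_0$. Hence
$$
\sum u_k^2\sim0.9\,n,\qquad\Xi\sim\sqrt{1.8\,n\mathcal K},\qquad\frac n{u_{\max}^2}\asymp\mathcal K,\qquad\sum u_k^{5/4}\lesssim p^2+pd\Big(\frac{t_0}{\sqrt d}\Big)^{5/4}=o(n).
$$

Now $\kappa^2\tau^2=\kappa^2\sigma^2+\sum t_i^2=\kappa^2\sigma^2+o(n)$. By continuity, some $\kappa$ satisfies $\kappa^2\tau^2=n+2\Xi$. Both equations hold up to $O(1)$ on a box of side $d^{-C}$ around this $(\kappa,\beta)$. On the box, $x\sim\Xi/n$ and $\kappa\zeta=\mu+\Xi-\kappa^2\tau^2=-\Xi+O(1)$. Therefore
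$$
\log\omega(x)-\frac{\zeta^2}{2\sigma^2}\sim\frac{\Xi^2}n-\frac{\Xi^2}{2n}\sim0.9\,\mathcal K. \tag{22}
$$

**The determinant.** Since $V=\theta$ lies in $\ker B$, monotonicity gives $\mathcal D\ge(\sigma^2/\tau^2)\,\mathbb E\det_+(B+\Gamma^\top\Gamma)$. Apply Section A.2 with $\mathsf C=B$, so that $v\sim0.1\,n$. By (7), the mean determinant is of order $\Phi^\circ/\sqrt n$.

In the second moment (5), the terms with $|J|\le n/100$ have $|P_J|\lesssim n^{-1/2}$. They sum to at most $Cn^{-1}\sum_j(j+1)(0.91/0.98)^j$. For $j>n/100$, use $|P_J|\le e^{n/2}$ and
$$
\sum_{|J|=j}\prod_{k\in J}u_k^2\le z^{-j}\prod_k(1+zu_k^2)\le z^{-j}\exp\Big(C_z\sum u_k^{5/4}\Big),
$$
with $z$ a large constant. These terms are exponentially small. By the Paley–Zygmund inequality, the determinant exceeds half its mean with probability bounded below.

We now show that $B+\Gamma^\top\Gamma\succ0$ with probability $1-o(1)$. Let $\mathcal U$ be the set of unit vectors $f$ with $f^\top Bf\le0$, and put $\psi(f)=(-f^\top Bf)^{1/2}$. Gordon's (1985) comparison inequality gives
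$$
\mathbb P\Big(\min_{\mathcal U}\big[|\Gamma f|-\psi(f)\big]\le0\Big)\le2\,\mathbb P\Big(\min_{\mathcal U}\big[\chi+g^\top f-\psi(f)\big]\le0\Big),
$$
where $\chi^2\sim\chi^2_{n-1}$ and $g$ is an independent standard Gaussian vector.

Put $t=1/(50u_{\max})$ and $s'=s(1-t)$. The eigenvalues of $s'(s'+B)^{-1}$ are
$$
u_k'=\frac{u_k(1-t)}{1-tu_k}\le u_k-tu_k(1-u_k)+2t^2u_k^3.
$$
It follows that $s'+\sum u_k'\le n-0.05\,tn$. Since $t^2n\asymp\mathcal K\to\infty$, Chebyshev's inequality gives $\sum u_k'g_k^2<\chi^2-s'$ with probability $1-o(1)$, where $g_k$ are the coordinates of $g$ in the eigenbasis of $B$.

On that event, $s'+B\succ m\,gg^\top$ with $m=s'/(\chi^2-s')$. For every real $z$ we have $(\chi+z)_+^2+mz^2\ge s'$. Taking $z=g^\top f$ gives $(\chi+g^\top f)_+^2>\psi(f)^2$ on $\mathcal U$, as required. Thus $\mathcal D\gtrsim\Phi^\circ/\sqrt n$.

**Conclusion.** Average (4) over $\kappa\in[\sqrt n/2\sigma,\,2\sqrt n/\sigma]$, and keep only the spectral event and the box. There $\Phi(s)=(1+b^2q/s)\Phi^\circ$. The points counted are nondegenerate local minima on the rank-$p$ stratum. By (22), their expected number is at least
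$$
d^{-C}\exp\big((0.9-2/3-o(1))\,\mathcal K\big)\ge e^{\mathcal K/5}.
$$
This proves Result 2. ∎
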